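\documentclass[reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[UKenglish]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[Nested Bernoulli trials with observed thresholds]{Nested Bernoulli trials with observed thresholds equidistribute from every initial probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study nested Bernoulli trials of a fixed length $n\geq2$. Each experiment consists of $n$ repetitions of its predecessor, and succeeds if it yields more successes than were observed in a preliminary run of $n-1$ repetitions. We prove that, for every initial probability $p\in(0,1)$, almost surely, the success probabilities are equidistributed in the unit interval, the observed counts form a normal sequence in base $n$, and these counts determine $p$ with an error that is exponentially small in the number of stages. In particular, credible intervals based on the uniform prior have exact long-run coverage in this experiment for every such $p$. The main step is a measure rigidity theorem for a class of expanding Markov chains built from binomial tail polynomials. It requires no assumption on entropy.
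\end{abstract}

\maketitle

\section{Introduction and main results}

A frequentist explains the probability of an event by its relative frequency in repeated trials. When the number of trials is finite, the two are only likely to be close. This second probability calls for a second layer of repetitions, and so on. With the aim of interpreting probability through samples of finite size, \citet{schlemm} turned this regress into a recursion. Every stage consists of $n$ repetitions of the previous one, and succeeds if the number of successes equals its expected value. His results state that the success probabilities tend to a limit which does not depend on the initial probability $p$ and is asymptotic to $(2\pi n)^{-1/3}$.

The expected number of successes is rarely an integer, and it cannot be computed without knowing $p$. In this paper we consider a regress that can be carried out, because its criteria for success come from observation. We ask whether it produces stable relative frequencies, and whether it determines $p$. Since a frequentist does not regard $p$ as random, the answers should hold for every $p$.

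Fix $n\geq 2$, and let $\mathcal E_0$ be a trial with success probability $p_0=p\in(0,1)$. Once $\mathcal E_{k-1}$ has been defined, we perform it $n-1$ times and observe, say, $M_k-1$ successes. The experiment $\mathcal E_k$ consists of $n$ fresh repetitions of $\mathcal E_{k-1}$, and succeeds if at least $M_k$ of them do. Its success probability is
\begin{equation}
\label{eq-chain}
p_k=T_{M_k}(p_{k-1}),\qquad\text{where}\quad T_m(p)=\sum_{j=m}^n\binom njp^j(1-p)^{n-j},\quad 1\leq m\leq n.
\end{equation}
Given the past, the threshold $M_k$ equals $m$ with probability $q_m(p_{k-1})$, where
\begin{equation}
\label{eq-rule}
q_m(p)=\binom{n-1}{m-1}p^{m-1}(1-p)^{n-m}=\frac1nT_m'(p).
\end{equation}
For a word $w=m_1\ldots m_k$ in the letters $1,\ldots,n$ we put $f_w=T_{m_k}\circ\cdots\circ T_{m_1}$, which is an increasing bijection of $[0,1]$. We write $W_k=M_1\ldots M_k$, so that $p_k=f_{W_k}(p)$, and denote by $q_w(p)$ the probability that $W_k=w$. The number $\hat p_k=f_{W_k}^{-1}(1/2)$ depends on the observed counts only. Throughout, $\log$ is the logarithm to base two.

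\begin{theorem}
\label{thm-uniform}
Let $n\geq2$ and let the thresholds follow the rule \eqref{eq-rule}. For every $p\in(0,1)$, the following statements hold almost surely.
\begin{enumerate}
\item[(i)] For all $0\leq a<b\leq1$, the stages $k$ with $a\leq p_k\leq b$ have limiting relative frequency $b-a$.
\item[(ii)] Every word of length $l$ occurs in $M_1M_2\ldots$ with limiting relative frequency $n^{-l}$.
\item[(iii)] One has $\limsup_{k\to\infty}k^{-1}\log|\hat p_k-p|=-\lambda_n<0$, where
\begin{equation*}
\lambda_n=\log n-\frac{n-1}{2}\log\ee+\frac1n\sum_{j=0}^{n-1}\log\binom{n-1}{j}.
\end{equation*}
\end{enumerate}
\end{theorem}

Part (ii) turns the postulate of \citet{bayes}, that all numbers of successes are equally likely, into a statement about frequencies which involves no prior distribution. Part (i) has a similar meaning. Since $q_w=n^{-k}f_w'$, the function $f_{W_k}$ is the posterior distribution function of $p$ under the uniform prior. The credible intervals $[f_{W_k}^{-1}(a),f_{W_k}^{-1}(b)]$ therefore contain the true value at a proportion $b-a$ of all stages, along a single realisation and whatever that value is. By part (iii), the regress retains $p$ even though its limiting frequencies do not. Stirling's formula gives $\lambda_n=\frac12\log(\ee n/2\pi)+o(1)$. In terms of the number $n^k-1$ of basic trials used, the error thus decays as a power whose exponent tends to the classical value $1/2$ as $n\to\infty$.

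We deduce \cref{thm-uniform} from a result about more general ways of choosing thresholds. Call a rule $(q_1,\ldots,q_n)$ \emph{admissible} if the functions $q_m$ are real-analytic near $[0,1]$, are positive on $(0,1)$, add up to one, and satisfy $q_1(0)=q_n(1)=1$. The rule \eqref{eq-rule} is admissible. So is the rule which takes for $M_k$ the number of successes in $n$ repetitions, conditioned to be positive. In that case $p_k$ is the usual one-sided binomial $p$-value of the count $M_k$.

\begin{theorem}
\label{thm-rigidity}
For every $n\geq2$ and every admissible rule, the Markov chain \eqref{eq-chain} has exactly one stationary distribution $\nu$ on $(0,1)$, and $\nu$ is absolutely continuous. There is a constant $\lambda>0$ such that, for every $p\in(0,1)$, almost surely, the measures $k^{-1}\sum_{j=1}^k\delta_{p_j}$ converge weakly to $\nu$, every word $w$ occurs in $M_1M_2\ldots$ with limiting relative frequency $\int q_w\,\dd\nu$, and $\limsup_{k\to\infty}k^{-1}\log|\hat p_k-p|=-\lambda$.
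\end{theorem}

When $p$ is drawn uniformly at random, the chain with the rule \eqref{eq-rule} is an instance of the posterior matching scheme of \citet{shayevitz}, which goes back to \citet{horstein}. For Lebesgue-almost every $p$, \cref{thm-uniform} is accordingly a consequence of the ergodic theorem. Its content is that there are no exceptional values. The dependence of the thresholds on the current state is essential. If they are independent and uniform, then $p_k$ is a martingale with limit $0$ or $1$; for $n=2$ this is the polarisation of erasure channels found by \citet{arikan}.

The classical ergodic theorems for iterated maps with place-dependent probabilities \citep{elton,barnsley} assume contraction on average. In contrast, each of our maps expands the log-odds at every point. This places \cref{thm-rigidity} next to Furstenberg's problem on multiplication by $2$ and $3$ \citep{furstenberg}, for which \citet{rudolph} classified the invariant measures of positive entropy. Stationary measures have been classified without such an assumption for linear and homogeneous actions \citep{bflm,benoist} and, under hyperbolicity hypotheses, for surface diffeomorphisms \citep{brown}. Those results concern maps chosen independently of the state, and we know of none that applies to \eqref{eq-chain}.

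Our proof has two parts. The first uses the inverse theorem of \citet{hochman} to show that, under a singular ergodic stationary distribution, $p_k$ is nearly determined by $p_0$ at every exponential precision. The second uses the monodromy of the polynomials $T_m$ to show that the images of a bounded number of nearby starting points nearly determine the word $W_k$, which has positive entropy. Playing an inverse theorem against a separation property is Hochman's strategy for contracting systems. It was extended to analytic contractions by \citet{rapaport}, and separation of analytic contractions through limits of long compositions appears in \citet{barany}.

The argument gives no rate of equidistribution. It also relies on the monotonicity of the events `at least $m$ successes', and does not cover the events `exactly $m$ successes'.

\section{Proofs}

We fix $n\geq2$ and an admissible rule, and work with the log-odds $x=\ln(p/(1-p))\in\RR$. In this coordinate the maps $T_m$ and $f_w$ are denoted by $g_m$ and $g_w$, and the chain by $\xi_k=g_{W_k}(\xi_0)$. We keep the symbols $q_m$ and $q_w$ for the probabilities. The law of the chain started at $x$ is $\PP_x$, and $K\varphi=\sum_mq_m\cdot\varphi\circ g_m$ is its transition operator. We begin with three elementary estimates, the first of which contains an inequality of \citet{moore}.

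\begin{lemma}
\label{lem-basic}
The maps satisfy $1<g_m'\leq n$. There is a constant $C_0$ such that, for all words $w$ and all $x,y\in\RR$,
\begin{equation}
\label{eq-distortion}
|\log g_w'(x)-\log g_w'(y)|+|\log q_w(x)-\log q_w(y)|\leq C_0|g_w(x)-g_w(y)|.
\end{equation}
Moreover, $V(x)=\ee^{|x|/n}$ satisfies $KV\leq\kappa V+C_1$ for some $\kappa<1$ and $C_1<\infty$.
\end{lemma}

\begin{proof}
If $S$ has the $\operatorname{Bin}(n,p)$ distribution, then $p(1-p)T_m'(p)$ is the covariance of $S$ and the indicator of $\{S\geq m\}$. Hence
\begin{equation*}
g_m'(x)=\frac{p(1-p)T_m'(p)}{T_m(p)(1-T_m(p))}=\EE[S\mid S\geq m]-\EE[S\mid S<m]\in(1,n].
\end{equation*}
As a function of $p$, the difference $g_m'-1$ is analytic near $[0,1]$, with values $m-1$ and $n-m$ at the end points. Its only zeros in $[0,1]$ are a simple zero at $0$ when $m=1$ and a simple zero at $1$ when $m=n$.

Let $r$ be $g_m'$ or $q_m$. Then $\dd\ln r/\dd x=p(1-p)\,\dd\ln r/\dd p$ is analytic near $[0,1]$ and vanishes at each end point at which $r\neq0$. Since $q_1(0)$ and $q_n(1)$ are non-zero, we obtain $|\dd\log r/\dd x|\leq C(g_m'-1)$. If $w_j$ denotes the prefix of $w$ of length $j$, the chain rule now bounds the derivatives of $\log g_w'$ and $\log q_w$ in absolute value by $C\sum_j(g_{w_j}'-g_{w_{j-1}}')\leq Cg_w'$. Integration gives \eqref{eq-distortion}.

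As $x\to-\infty$, we have $g_1(x)=x+\ln n+o(1)$, while $g_m(x)=mx+O(1)$ and $q_m(x)=O(\ee^x)$ for $m\geq2$. Thus $KV\leq(n^{-1/n}+o(1))V+O(1)$. The case $x\to+\infty$ is symmetric.
\end{proof}

We record three consequences. First, $\sup_k\EE_xV(\xi_k)<\infty$ for every $x$, a stationary distribution exists, and $V$ is integrable under every stationary distribution. Secondly, if $I$ is an interval containing $x$, then
\begin{equation}
\label{eq-length}
g_w'(x)|I|<2^{-C_0}\quad\text{implies}\quad|g_w(I)|\leq2^{C_0}g_w'(x)|I|.
\end{equation}
Indeed, by \eqref{eq-distortion} no subinterval containing $x$ can have an image of length one, so $|g_w(I)|\leq 1$, and we may apply \eqref{eq-distortion} again. Thirdly, the mean value theorem gives
\begin{equation}
\label{eq-estimate}
|x-g_w^{-1}(0)|=\frac{|g_w(x)|}{g_w'(x)}\,2^{O(|g_w(x)|)}.
\end{equation}

The next lemma is the only place where arithmetic is used.

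\begin{lemma}
\label{lem-atoms}
A stationary distribution on $(0,1)$ has no atoms.
\end{lemma}

\begin{proof}
If $p$ is an atom, then by Poincar\'e recurrence the chain started at $p$ returns to $p$ infinitely often, almost surely. So $f_w(p)=p$ for a non-empty word $w$, and $p$ is algebraic. As $0<p<1$, the product formula provides an absolute value $|\cdot|_*$ on $\mathbb Q(p)$ with $|p|_*>1$. The polynomials $T_m$ have degree $n\geq2$, so there is $L>|p|_*$ such that $|z|_*>L$ implies $|T_m(z)|_*>L$ for all $m$. With positive probability the chain begins with so many applications of $T_n(z)=z^n$ that $|p_k|_*>L$. After that it never returns to $p$.
\end{proof}

We now turn to the separation property. Put $X=\CC\setminus\{0,1\}$. Each $T_m$ fixes $0$ and $1$ and has no critical points in $X$, so $f_w$ has no critical values in $X$. The inverse $\psi_w$ of $f_w$ on $(0,1)$ therefore belongs to the following class $\mathcal U$. A function is in $\mathcal U$ if it is analytic on $(0,1)$, can be continued along all paths in $X$, and all its branches on simply connected subdomains of $X$ are injective. By Koebe's distortion theorem, applied along chains of discs, and by Hurwitz's theorem, the members of $\mathcal U$ with a given value and a given non-zero derivative at one point form a compact family on the universal cover of $X$.

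\begin{lemma}
\label{lem-monodromy}
If $m<m'$, there are no $\varphi,\varphi^*\in\mathcal U$ with $\varphi\circ\psi_m=\varphi^*\circ\psi_{m'}$.
\end{lemma}

\begin{proof}
Suppose otherwise, and take a base point in $(0,1)$ close to $1$. Let $\gamma_0$ be the loop which follows the real axis almost to $0$, circles $0$ once and returns. Let $\gamma_1$ be the circle around $1$ through the base point. We continue the identity along $\gamma_0^m$ and compare the effect of $\gamma_1$ on its two sides.

The polynomial $T_{m'}$ has local degree $m'>m$ at $0$. Hence $\gamma_0^m$ turns $\psi_{m'}$ into a different branch $\tilde\psi$ of the inverse of $T_{m'}$ on $(0,1)$, which still tends to $0$ at $0$. Its limit $z$ at $1$ satisfies $T_{m'}(z)=1$, so $z\neq0$. If $z$ were $1$, the arcs $[0,1]$ and $\tilde\psi((0,1))$ would form a Jordan curve on which $T_{m'}$ is real, contradicting the maximum principle. Thus $z\in X$, and $z$ is not a critical point. It follows that $\tilde\psi$ is analytic at $1$, and that the relevant branch of $\varphi^*$ is analytic at $z$. The continued right-hand side is therefore unchanged by $\gamma_1$.

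On the other hand, $\gamma_0^m$ brings $\psi_m$ back to itself, so the left-hand side becomes $\tilde\varphi\circ\psi_m$ for a branch $\tilde\varphi$ of $\varphi$. The local degree of $T_m$ at $1$ is $n+1-m\geq2$. Hence the lift of $\gamma_1$ by $\psi_m$ is a simple arc in $X$ with distinct end points. As $\tilde\varphi$ is injective on a simply connected neighbourhood of this arc, $\gamma_1$ changes the value of the left-hand side. This is a contradiction.
\end{proof}

\begin{lemma}
\label{lem-separation}
For every $R>0$ there are an integer $J\geq1$ and $\rho_0>0$ with the following property. Let $v$ and $w$ be words with different last letters, let $0<\rho\leq\rho_0$, and let $x_0,\ldots,x_J\in\RR$. If the points $y_i=g_w(x_i)$ have mutual distances in $[\rho,\rho_0]$ and $|y_0|\leq R$, then
\begin{equation*}
\max_i|g_v(x_i)-g_w(x_i)|>\rho^{J+1}.
\end{equation*}
\end{lemma}

\begin{proof}
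Write $\chi=g_v\circ g_w^{-1}$. Let $\mathcal F$ be the family of all functions $F(z)=\chi(y_0+z)-y_0-z$ for which $v$ and $w$ have different last letters and
\begin{equation*}
|y_0|\leq R,\qquad|\chi(y_0)-y_0|\leq1,\qquad1/2\leq\chi'(y_0)\leq2.
\end{equation*}
Since $f_w$ is real on $\RR$, the function $\psi_w$ maps the slit plane $(\CC\setminus\RR)\cup(0,1)$ into itself. So $g_w^{-1}$ and $g_v^{-1}$ are univalent on the strip $|\operatorname{Im}z|<\pi$. By Koebe's growth and one-quarter theorems, $g_w^{-1}$ maps the disc of radius $1/10$ around $y_0$ into the image under $g_v^{-1}$ of the disc of radius $\pi$ around $\chi(y_0)$. The members of $\mathcal F$ are thus analytic and uniformly bounded on $|z|<1/10$, and the closure of $\mathcal F$ is compact.

We claim that this closure does not contain the zero function. Otherwise there is a sequence of pairs $v,w$, with fixed last letters $m'\neq m$, along which $f_v\circ\psi_w$ converges to the identity on a complex neighbourhood of some $p^*\in(0,1)$. Compose $\psi_v$ and $\psi_w$ on the left with affine maps so that they have value $0$ and derivative $1$ at $p^*$. Along a subsequence they converge, and their limits coincide. But $\psi_w=\psi_{w^-}\circ\psi_m$, where $w^-$ is $w$ without its last letter, and similarly for $v$. By the compactness property of $\mathcal U$, the common limit has both of the forms in \cref{lem-monodromy}, which is impossible.

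It follows that there are $J\geq1$ and $c>0$ such that every $F\in\mathcal F$ satisfies
\begin{equation}
\label{eq-zeros}
|F(z)|\geq c\prod_j|z-z_j|,\qquad|z|\leq1/20,
\end{equation}
for some list of at most $J$ points $z_j$. To see this for $F$ near a given member of the closure, choose a circle of radius between $1/20$ and $1/10$ on which that member does not vanish. By Rouch\'e's theorem the number of zeros $z_j$ of $F$ inside the circle is constant, and the minimum principle applies to $F(z)/\prod_j(z-z_j)$. Compactness gives uniform constants.

Now let $\rho_0$ be small, and suppose that $|\chi(y_i)-y_i|\leq\rho^{J+1}$ for all $i$. Then $|\chi'-1|\leq2\rho_0$ at some point between $y_0$ and $y_1$, and \eqref{eq-distortion} gives $1/2\leq\chi'(y_0)\leq2$. The corresponding $F$ therefore lies in $\mathcal F$. One of the $J+1$ points $y_i-y_0$ has distance at least $\rho/2$ from every $z_j$. At this point \eqref{eq-zeros} yields $c(\rho/2)^J\leq\rho^{J+1}$, which is false if $\rho_0<c2^{-J}$.
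\end{proof}

From here until the end of the proof of \cref{lem-ac}, $\nu$ is an ergodic stationary distribution on $\RR$, and $\xi_0$ has law $\nu$. We abbreviate $W_k$ to $W$, write $H$ for Shannon entropy, and put
\begin{equation*}
\lambda=\EE\log g_{M_1}'(\xi_0)>0,\qquad h=H(M_1\mid\xi_0)>0.
\end{equation*}
Since $T_1>\cdots>T_n$ on $(0,1)$, the letter $M_k$ is a function of $(\xi_{k-1},\xi_k)$. The ergodic theorem gives $\xi_k=o(k)$ and, together with \eqref{eq-estimate},
\begin{equation}
\label{eq-birkhoff}
g_W'(\xi_0)=2^{\lambda k+o(k)},\qquad q_W(\xi_0)=2^{-hk+o(k)},\qquad|\xi_0-g_W^{-1}(0)|\leq2^{-\lambda k+o(k)}
\end{equation}
almost surely.

A \emph{cell} of level $t$ is a half-open dyadic interval of length $2^{-t}$. We denote by $[x]_t$ the one containing $x$, by $N_t(E)$ the number of those meeting a set $E$, and by $H_t(\mu)$ the entropy of a measure $\mu$ with respect to these cells. For a cell $I$, the measure $\mu^I$ is $\mu$ conditioned on $I$ and rescaled to $[0,1)$.

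We shall use two facts repeatedly. First, $[\xi_0]_0$ has finite entropy, and once it is known, each discrete variable considered below takes $2^{O(k)}$ values. By Fano's inequality, changes on an event of probability $o(1)$, or by $o(1)$ in total variation, therefore alter entropies and conditional entropies by $o(k)$ only.

Secondly, let $t\geq(\lambda+\eps)k$ for a fixed $\eps>0$. Given $I=[\xi_0]_t$, draw $\zeta$ from $\nu$ conditioned on $I$, independently of $(\xi_0,W)$. Then
\begin{equation}
\label{eq-independence}
\text{the laws of $(\zeta,W)$ and $(\xi_0,W)$ differ by $o(1)$ in total variation.}
\end{equation}
Indeed, the distance is at most $\EE(1-q_W(\zeta)/q_W(\xi_0))_+$. This tends to zero by \eqref{eq-distortion}, because $|g_W(I)|\to0$ by \eqref{eq-length} and \eqref{eq-birkhoff}.

\begin{lemma}
\label{lem-dimension}
There is $s\in[0,1]$ with $H_t(\nu)=st+o(t)$. If $s=0$, there are sets $G$ with $\nu(G)$ arbitrarily close to one and $N_t(G)=2^{o(t)}$.
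\end{lemma}

\begin{proof}
Let $\bar h$ be the entropy rate of $(M_k)$, and let $t=\lceil(\lambda+\eps)k\rceil$. By \eqref{eq-independence},
\begin{equation*}
H(W\mid[\xi_0]_t)=H(W\mid\zeta)=H(W\mid\xi_0)+o(k)=hk+o(k).
\end{equation*}
The last relation in \eqref{eq-birkhoff} gives $H([\xi_0]_t\mid W)\leq\eps k+o(k)$. Hence
\begin{equation*}
(\bar h-h)k+o(k)\leq H_t(\nu)\leq(\bar h-h+\eps)k+o(k).
\end{equation*}
As $0\leq H_{t+1}(\nu)-H_t(\nu)\leq1$ and $\eps$ is arbitrary, the first claim holds with $s=(\bar h-h)/\lambda$.

Suppose that $s=0$, so that $\bar h=h$, and now let $t=\lfloor\lambda k/2\rfloor$. By the Shannon--McMillan--Breiman theorem and \eqref{eq-birkhoff}, there are sets $\mathcal T_k$ of at most $2^{(h+\eps)k}$ words such that, almost surely for all large $k$,
\begin{equation*}
W\in\mathcal T_k,\qquad q_W(\xi_0)\leq2^{-(h-\eps)k},\qquad|\xi_0-g_W^{-1}(0)|\leq2^{-t}.
\end{equation*}
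The last condition leaves three cells of level $t$ for each word. So the probability that these conditions hold while $\nu([\xi_0]_t)\leq2^{-3\eps k}$ is at most $3\cdot2^{-\eps k}$. The Borel--Cantelli lemma and monotonicity in $t$ show that $t^{-1}\log\nu([x]_t)\to0$ for $\nu$-almost every $x$. By Egorov's theorem we may take for $G$ a set on which this convergence is uniform.
\end{proof}

For an integer $l\geq1$, we measure how often $\mu$ looks uniform at level $t$ by
\begin{equation*}
\omega_{t,l}(\mu)=\mu\{x:H_l(\mu^{[x]_t})>l-1\}.
\end{equation*}
The dynamics carries the singularity of $\nu$ to most scales, in the following sense.

\begin{lemma}
\label{lem-porous}
If $\nu$ is singular, then for every $\eta>0$ there is $l$ with $\limsup_{N\to\infty}N^{-1}\sum_{t=1}^N\omega_{t,l}(\nu)\leq\eta$.
\end{lemma}

\begin{proof}
Let $\eps>0$ be small, and choose a finite union $B$ of intervals with total length less than $\eps$ and $\nu(B)>1-\eps$. The implied constants below do not depend on $\eps$ or $B$.

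For $t\geq1$, let $I=[\xi_0]_t$ and let $\tau_t$ be the first $j$ with $|g_{W_j}(I)|\geq1$. This is finite almost surely, by \eqref{eq-distortion} and \eqref{eq-birkhoff}. The stopped word $w=W_{\tau_t}$ satisfies $|g_w(I)|\leq n$. So $q_w$ and $g_w'$ vary by a bounded factor on $I$, and $g_w'(\xi_0)$ is within a bounded factor of $2^t$. Consequently $\tau_t/t\to1/\lambda$, and each integer equals $\tau_t$ for boundedly many $t$. The ergodic theorem and Fatou's lemma give
\begin{equation}
\label{eq-stopped}
\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\PP(\xi_{\tau_t}\notin B)=O(\eps).
\end{equation}

The set $I\cap g_w^{-1}(B)$ has length $O(\eps|I|)$ and no more components than $B$. For small $\eps$, and for $l$ large in terms of $B$, it thus meets at most $2^{l-4}$ cells of level $t+l$. If it carries a proportion $a$ of $\nu(I)$, then $H_l(\nu^I)\leq l+1-4a$. Hence $H_l(\nu^I)>l-1$ implies $a<1/2$.

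Given $I$ and the stopped word $w$, the law of $\xi_0$ is proportional to $q_w\,\dd\nu$ on $I$. As $q_w$ varies by a bounded factor, $\PP(\xi_{\tau_t}\notin B\mid I)$ is at least a positive constant whenever $H_l(\nu^I)>l-1$. The claim now follows from \eqref{eq-stopped}.
\end{proof}

We shall need the following inverse theorem \citep[Theorem 2.7]{hochman}.

\begin{lemma}[Hochman]
\label{lem-hochman}
For every $\eps>0$ and every integer $l\geq1$ there is $\delta>0$ such that the following holds for all large $u$. If $\mu$ and $\theta$ are probability measures on $[0,1)$ with $H_u(\mu*\theta)<H_u(\mu)+\delta u$, then all but at most $\eps u$ of the levels $j\in\{1,\ldots,u\}$ satisfy
\begin{equation*}
\mu\{x:H_l(\mu^{[x]_j})>(1-\eps)l\}>1-\eps\qquad\text{or}\qquad\theta\{x:H_l(\theta^{[x]_j})<\eps l\}>1-\eps.
\end{equation*}
\end{lemma}

Now $\sum_{j=1}^u(H_{j+l}(\theta)-H_j(\theta))=lH_u(\theta)+O(l^2)$. Each summand is at most $l$, and at most $2\eps l$ in the second alternative. For $\eps\leq1/(2l)$, the conclusion of \cref{lem-hochman} therefore implies
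\begin{equation}
\label{eq-hochman}
H_u(\theta)\leq2\sum_{j=1}^u\omega_{j,l}(\mu)+3\eps u+O(l).
\end{equation}

The next lemma completes the first part of the argument.

\begin{lemma}
\label{lem-concentration}
If $\nu$ is singular, then $H([\xi_k]_{Ck}\mid\xi_0)=o(k)$ for every positive integer $C$.
\end{lemma}

\begin{proof}
Fix $b>0$, and put $u=\lfloor bk\rfloor$ and $t_i=\lfloor\lambda k\rfloor+iu$. Define $\beta$ by evaluating $\log g_W'$ at the left end point of $[\xi_0]_{t_2}$ and taking for $\log\beta$ the result rounded down to a multiple of $2^{-u}$. As $1\leq\beta\leq n^k$, we have $H(\beta)\leq u+o(k)$. With probability $1-o(1)$ we have $g_W'(\xi_0)\leq2^{\lambda k+u}$, and then \eqref{eq-length} and \eqref{eq-distortion} give
\begin{equation}
\label{eq-slope}
g_W'=\beta\,(1+O(2^{-u}))\quad\text{on }[\xi_0]_{t_2}.
\end{equation}
In particular $\EE|\log\beta-\lambda k|=o(k)$. Put $Z=\xi_k/\beta$. Given $\beta$, each of $[Z]_{t_i}$ and $[\xi_k]_{iu}$ then has conditional entropy $o(k)$ given the other.

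Fix $i\geq2$. Let $t=t_i$, let $x_I$ be the left end point of $I=[\xi_0]_t$, and put
\begin{equation*}
Y=g_W(x_I)/\beta-x_I,\qquad\mathcal A=(I,\beta,[Y]_t).
\end{equation*}
Both are functions of $(I,W)$. By \eqref{eq-slope}, with probability $1-o(1)$,
\begin{equation}
\label{eq-sum}
Z=\xi_0+Y+O(2^{-t-u}).
\end{equation}
This implies $H([Z]_t\mid\mathcal A)=o(k)$. With $\zeta$ as in \eqref{eq-independence}, we obtain
\begin{align*}
H([\zeta+Y]_{t+u}\mid\mathcal A)&=H([Z]_{t+u}\mid\mathcal A)+o(k)\\
&\leq H([Z]_{t+u}\mid[Z]_t,\beta)+o(k)\\
&\leq H([\xi_k]_{(i+1)u}\mid[\xi_k]_{iu})+o(k)=su+o(k),
\end{align*}
where the last step uses stationarity and \cref{lem-dimension}.

Given $\mathcal A$, the variables $\zeta$ and $Y$ are independent. Let $\mu=\nu^I$ and $\theta$ be their conditional laws, rescaled from $I$ and $[Y]_t$ to $[0,1)$. We have just shown that $\EE H_u(\mu*\theta)\leq su+o(k)$, whereas
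\begin{equation*}
\EE H_u(\mu)=H_{t+u}(\nu)-H_t(\nu)=su+o(k).
\end{equation*}
Concavity of entropy always gives $H_u(\mu*\theta)\geq H_u(\mu)-O(1)$. Hence $(H_u(\mu*\theta)-H_u(\mu))/u$ tends to zero in probability. For fixed $l$ and $\eps\leq1/(2l)$, the bound \eqref{eq-hochman} thus holds with probability $1-o(1)$, and
\begin{equation*}
H([Y]_{t+u}\mid\mathcal A)=\EE H_u(\theta)\leq2\sum_{j=t+1}^{t+u}\omega_{j,l}(\nu)+3\eps u+o(k).
\end{equation*}
As $t+u=O(k)$, the right-hand side becomes an arbitrarily small multiple of $k$ if we first choose $l$ by \cref{lem-porous} and then choose $\eps$. The left-hand side is therefore $o(k)$.

Using \eqref{eq-sum} once more, this time with $\xi_0$ known, we find
\begin{align*}
H([\xi_k]_{(i+1)u}\mid[\xi_k]_{iu},\beta,\xi_0)&=H([Y]_{t+u}\mid[Y]_t,\beta,\xi_0)+o(k)\\
&\leq H([Y]_{t+u}\mid\mathcal A)+o(k)=o(k).
\end{align*}
Summing over $2\leq i<N$, for a fixed $N>C/b$, gives
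\begin{equation*}
H([\xi_k]_{Ck}\mid\xi_0)\leq H(\beta)+H_{2u}(\nu)+o(k)\leq3bk+o(k).
\end{equation*}
Since $b$ is arbitrary, the lemma follows.
\end{proof}

We can now combine the two parts.

\begin{lemma}
\label{lem-ac}
Every ergodic stationary distribution $\nu$ is absolutely continuous.
\end{lemma}

\begin{proof}
A step of the chain preserves absolute continuity and total mass, so the absolutely continuous part of $\nu$ is stationary. By ergodicity it suffices to obtain a contradiction from the assumption that $\nu$ is singular.

\emph{Step 1: concentrated points do not cluster.} Put $\eps=h/(8\log n)$, choose $R$ with $\nu([-R,R])>1-\eps$, and take $J$ from \cref{lem-separation}. Call a word $w$ of length $k$ \emph{typical} for $x$ if $q_w(x)\leq2^{-hk/2}$ and at most $\eps k$ of its non-empty prefixes map $x$ outside $[-R,R]$. By the ergodic theorem,
\begin{equation}
\label{eq-typical}
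\PP_x(W_k\text{ is typical for }x)\to1\qquad\text{for $\nu$-almost every $x$.}
\end{equation}
Call $x$ \emph{$(k,r)$-concentrated} if there is a union $B_x$ of at most $2^{hk/(8J+8)}$ cells of level $(J+1)r$ such that
\begin{equation*}
\PP_x(W_k\text{ is typical for $x$ and }\xi_k\in B_x)\geq1-\frac1{2J+2}.
\end{equation*}
We claim that, for large $k$ and any $r$, no $J+1$ such points $x_0,\ldots,x_J$ have all their mutual distances in $[2^{-r},n^{-2k}]$.

Suppose that they do. Their images under any word of length at most $k$ have mutual distances in $[2^{-r},n^{-k}]$. By \eqref{eq-distortion}, the laws of $W_k$ under $\PP_{x_0},\ldots,\PP_{x_J}$ differ by $O(n^{-k})$. Let $\mathcal W$ be the set of words of length $k$ that are typical for $x_0$ and map each $x_i$ into $B_{x_i}$. It has $\PP_{x_0}$-probability at least $1/3$, and thus $|\mathcal W|\geq2^{hk/2}/3$.

Sort the words of $\mathcal W$ into at most $2^{hk/8}$ classes, according to the cells of level $(J+1)r$ which contain the images of $x_0,\ldots,x_J$. Take two words of one class, and let $v$ and $w$ be what remains of them after their longest common suffix has been removed. Since the maps expand, $|g_v(x_i)-g_w(x_i)|\leq2^{-(J+1)r}$ for all $i$. By \cref{lem-separation} with $\rho=2^{-r}$, both $g_v(x_0)$ and $g_w(x_0)$ lie outside $[-R,R]$. When the words of a class are read backwards, they thus form a tree with at most $\eps k$ branching points on each path. A class therefore contains at most $n^{\eps k}=2^{hk/8}$ words, and $|\mathcal W|\leq2^{hk/4}$. This contradiction proves the claim.

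\emph{Step 2: $s=0$.} Let $t=\lceil2k\log n\rceil$ and $r=2t$. Take for $B_x$ the union of those cells of level $(J+1)r$ which contain $\xi_k$ with $\PP_x$-probability at least $2^{-hk/(8J+8)}$. By \cref{lem-concentration}, Markov's inequality and \eqref{eq-typical}, the set of $(k,2t)$-concentrated points has measure $1-o(1)$. Inside a cell of level $t$ it meets at most $2J$ cells of level $2t$, since otherwise points from every second one would contradict Step 1. Hence $H_{2t}(\nu)-H_t(\nu)=o(t)$, and $s=0$.

\emph{Step 3: most of the mass lies on a very thin set.} Put $\eta=1/(8(J+1)^2)$. By \cref{lem-dimension} there is a set $G$ with $\nu(G)>1-\eta$ and $N_t(G)=2^{o(t)}$. By the ergodic theorem and Egorov's theorem, there is a bounded set $E$ with $\nu(E)>9/10$ on which both \eqref{eq-typical} and the convergence
\begin{equation*}
\frac1k\sum_{j=1}^k\PP_x(\xi_j\notin G)\to1-\nu(G)
\end{equation*}
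are uniform.

Let $A=(2J)^3$, let $t$ be large, and put $k(t)=\lfloor t/(2\log n)\rfloor$. For any $x_0,\ldots,x_J\in E$ there is an integer $k\in(k(t)/2,k(t)]$ with
\begin{equation*}
\sum_{i=0}^J\PP_{x_i}(\xi_k\notin G)\leq2(J+1)\eta=\frac1{4J+4}.
\end{equation*}
As $G$ meets $2^{o(k)}$ cells of level $(J+1)At$, all the $x_i$ are $(k,At)$-concentrated. By Step 1, their mutual distances cannot all lie in $[2^{-At},2^{-t}]$. Thus $N_{At}(E)\leq2JN_t(E)$ for all large $t$, and iteration gives
\begin{equation}
\label{eq-thin}
N_t(E)=O(t^{1/3}).
\end{equation}

\emph{Step 4: this set is too thin.} There are $k_0$ and a bounded set of positive $\nu$-measure on which $\sum_{j=1}^k\PP_x(\xi_j\notin E)\leq k/10$ for all $k\geq k_0$. This set is infinite by \cref{lem-atoms}. For arbitrarily large $t$, it therefore contains two points with $2^{-t-1}<y-x\leq2^{-t}$.

Let $k=k(t)$. As in Step 1, the laws of $W_k$ under $\PP_x$ and $\PP_y$ differ by $o(1)$. So there is a word of length $k$ with at least $k/2$ prefixes $w$ that map both $x$ and $y$ into $E$. Along this word the difference $g_w(y)-g_w(x)$ never decreases. After each of those prefixes it grows by a factor of at least $1+c$, where $c>0$ depends only on the bounded set $E$. Hence $E-E$ contains at least $k/2$ numbers with mutual distances at least $c2^{-t-1}$.

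But $E-E$ is covered by $N_t(E)^2$ intervals of length $2^{1-t}$. By \eqref{eq-thin} we obtain $k(t)=O(t^{2/3})$, which is false.
\end{proof}

It remains to deduce the two theorems. The passage from uniqueness to almost sure convergence follows \citet{breiman}.

\begin{proof}[Proof of \cref{thm-rigidity}]
Let $\nu$ be an ergodic stationary distribution, and let $D$ be the set of $x$ for which the empirical measures of the chain converge to $\nu$, $\PP_x$-almost surely. Then $\nu(D)=1$. Moreover $g_w(D)\subseteq D$ for every word $w$, because every word has positive probability.

By \cref{lem-ac}, $\nu$-almost every $x$ is a Lebesgue density point of $D$. Given a large $R$, the ergodic theorem provides such an $x$ and a sequence of words $w$ with $|g_w(x)|\leq R$ and $g_w'(x)\to\infty$. By \eqref{eq-distortion}, the intervals $g_w^{-1}([-R,R])$ shrink to $x$, and $g_w$ has bounded distortion on them. So $D$ has full Lebesgue measure in $[-R,R]$, and hence in $\RR$. Different ergodic distributions have disjoint sets $D$, so there is only one of them. By ergodic decomposition, it is the only stationary distribution.

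Now start the chain at an arbitrary $x\in\RR$. The function $U=V^{1/2}$ satisfies $KU\leq\kappa^{1/2}U+C_1^{1/2}$, and the martingale differences $U(\xi_j)-KU(\xi_{j-1})$ are bounded in $L^2$. The strong law for martingales shows that $\limsup_kk^{-1}\sum_{j\leq k}U(\xi_j)<\infty$ almost surely, so the empirical measures are tight. Apply the same law to $\varphi(\xi_j)-K\varphi(\xi_{j-1})$, for a countable determining family of bounded continuous functions $\varphi$. It follows that every limit point of the empirical measures is stationary, and thus equal to $\nu$.

For a word $w$ of length $l$, the variables $\mathbf 1\{M_{j+1}\ldots M_{j+l}=w\}-q_w(\xi_j)$ are bounded martingale differences along each residue class of $j$ modulo $l$. So $w$ has limiting frequency $\int q_w\,\dd\nu$. In the same way,
\begin{equation*}
\frac1k\log g_{W_k}'(x)\to\lambda=\int\sum_mq_m\log g_m'\,\dd\nu>0.
\end{equation*}
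Finally, $\sup_k\EE_xV(\xi_k)<\infty$ implies that $\xi_k=O(\log k)$ almost surely. Also $\xi_k$ does not tend to zero, since $\nu$ has no atoms. Hence \eqref{eq-estimate} gives $\limsup_kk^{-1}\log|x-g_{W_k}^{-1}(0)|=-\lambda$. As $g_{W_k}^{-1}(0)$ is the log-odds of $\hat p_k$, this is the last assertion.
\end{proof}

\begin{proof}[Proof of \cref{thm-uniform}]
We return to the coordinate $p$. For the rule \eqref{eq-rule} and any bounded measurable $\varphi$,
\begin{equation*}
\int_0^1\sum_{m=1}^n\frac{T_m'(p)}n\,\varphi(T_m(p))\,\dd p=\int_0^1\varphi(p)\,\dd p.
\end{equation*}
The distribution $\nu$ of \cref{thm-rigidity} is therefore uniform, which proves (i). A word of length $l$ has $q_w=n^{-l}f_w'$, and the integral of this function is $n^{-l}$. This proves (ii).

For (iii), the formula for $g_m'$ in the proof of \cref{lem-basic} reads
\begin{equation*}
\log g_m'=\log T_m'+\log[p(1-p)]-\log[T_m(1-T_m)].
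\end{equation*}
The contributions of the last two terms to $\lambda$ cancel by stationarity. Since $T_m'=nq_m$ and $\int_0^1q_m\,\dd p=1/n$, we are left with
\begin{equation*}
\lambda=\log n+\frac1n\sum_{j=0}^{n-1}\log\binom{n-1}j+(n-1)\int_0^1\left[p\log p+(1-p)\log(1-p)\right]\dd p.
\end{equation*}
The integral equals $-\frac12\log\ee$, and so $\lambda=\lambda_n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ar{\i}kan(2009)]{arikan}
E.~Ar{\i}kan. Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. \emph{IEEE Trans. Inform. Theory}, 55:3051--3073, 2009.

\bibitem[B\'ar\'any et~al.(2025)]{barany}
B.~B\'ar\'any, I.~Kolossv\'ary and S.~Troscheit. On exponential separation of analytic self-conformal sets on the real line. Preprint, 2025.

\bibitem[Barnsley et~al.(1988)]{barnsley}
M.~F. Barnsley, S.~G. Demko, J.~H. Elton and J.~S. Geronimo. Invariant measures for Markov processes arising from iterated function systems with place-dependent probabilities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 24:367--394, 1988.

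\bibitem[Bayes(1763)]{bayes}
T.~Bayes. An essay towards solving a problem in the doctrine of chances. \emph{Philos. Trans. Roy. Soc. London}, 53:370--418, 1763.

\bibitem[Benoist and Quint(2011)]{benoist}
Y.~Benoist and J.-F. Quint. Mesures stationnaires et ferm\'es invariants des espaces homog\`enes. \emph{Ann. of Math.}, 174:1111--1162, 2011.

\bibitem[Bourgain et~al.(2011)]{bflm}
J.~Bourgain, A.~Furman, E.~Lindenstrauss and S.~Mozes. Stationary measures and equidistribution for orbits of nonabelian semigroups on the torus. \emph{J. Amer. Math. Soc.}, 24:231--280, 2011.

\bibitem[Breiman(1960)]{breiman}
L.~Breiman. The strong law of large numbers for a class of Markov chains. \emph{Ann. Math. Statist.}, 31:801--803, 1960.

\bibitem[Brown and Rodriguez~Hertz(2017)]{brown}
A.~Brown and F.~Rodriguez~Hertz. Measure rigidity for random dynamics on surfaces and related skew products. \emph{J. Amer. Math. Soc.}, 30:1055--1132, 2017.

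\bibitem[Elton(1987)]{elton}
J.~H. Elton. An ergodic theorem for iterated maps. \emph{Ergodic Theory Dynam. Systems}, 7:481--488, 1987.

\bibitem[Furstenberg(1967)]{furstenberg}
H.~Furstenberg. Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. \emph{Math. Systems Theory}, 1:1--49, 1967.

\bibitem[Hochman(2014)]{hochman}
M.~Hochman. On self-similar sets with overlaps and inverse theorems for entropy. \emph{Ann. of Math.}, 180:773--822, 2014.

\bibitem[Horstein(1963)]{horstein}
M.~Horstein. Sequential transmission using noiseless feedback. \emph{IEEE Trans. Inform. Theory}, 9:136--143, 1963.

\bibitem[Moore and Shannon(1956)]{moore}
E.~F. Moore and C.~E. Shannon. Reliable circuits using less reliable relays. \emph{J. Franklin Inst.}, 262:191--208, 1956.

\bibitem[Rapaport(2024)]{rapaport}
A.~Rapaport. Dimension of self-conformal measures associated to an exponentially separated analytic IFS on $\mathbb R$. Preprint, 2024.

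\bibitem[Rudolph(1990)]{rudolph}
D.~J. Rudolph. $\times2$ and $\times3$ invariant measures and entropy. \emph{Ergodic Theory Dynam. Systems}, 10:395--406, 1990.

\bibitem[Schlemm(2013)]{schlemm}
E.~Schlemm. On the expected number of successes in a sequence of nested Bernoulli trials. arXiv:1303.4979, 2013.

\bibitem[Shayevitz and Feder(2011)]{shayevitz}
O.~Shayevitz and M.~Feder. Optimal feedback communication via posterior matching. \emph{IEEE Trans. Inform. Theory}, 57:1186--1222, 2011.

\end{thebibliography}

\end{document}
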